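# Polynomial Lyapunov Functions for Epidemic Models over Directed Graphs: Sharp Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a strongly connected digraph, the endemic state of the $n$-intertwined susceptible-infected-susceptible (SIS) model has a quadratic Lyapunov function on the whole state space. We determine how far this extends to weakly connected digraphs. Call a strongly connected component a reservoir if it is above the epidemic threshold and no component upstream of it is. When there are $k$ reservoirs and the largest equilibrium is locally exponentially stable, we construct a global polynomial Lyapunov function of degree at most $k+2$. For every $k\ge1$, we give a network without self-loops, with rates in $\{1,2,3\}$ and a locally exponentially stable endemic state, on which no lower degree is possible. Large degrees also occur without any tuning of the rates. For each $n\ge24$, there are an $n$-node digraph with self-loops and a nonempty open set of rates for which every global polynomial Lyapunov function has degree greater than $n/8$. The proof shows that a function of small degree cannot separate the endemic state from a solution of the equilibrium equations with a negative coordinate. Finally, without exponential stability, no degree bound in terms of $k$ holds.

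## 1 Introduction

The multi-group SIS model [2] and the $n$-intertwined Markov model [3] describe the spread of an infection over a network by a quadratic vector field on the unit cube. Khanafer, Başar and Gharesifard [1] showed that, over a strongly connected digraph, one diagonal quadratic function certifies convergence to the endemic state from every nonzero initial condition. For weakly connected digraphs they argued component by component, using input-to-state stability, and did not produce a Lyapunov function for the whole network.

It is natural to ask whether a quadratic function, or at least a polynomial of some fixed degree, can always serve in the weakly connected case too. The degree matters in computations, since it governs the size of a sum-of-squares search for a certificate. We show that no fixed degree suffices. For locally exponentially stable equilibria, we find the exact worst-case degree in terms of the number of independent sources of infection.

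### Literature review

Global stability over strongly connected digraphs goes back to Lajmanovich and Yorke [2]. Later proofs use logarithmic [4] and quadratic [1] Lyapunov functions. Delmas, Lefki and Zitt [5] classified the equilibria and their basins of attraction without any connectivity assumption. The asymptotic behavior of the model is thus known, and our question concerns the form of a certificate.

Separable Lyapunov functions for monotone systems are studied in [6,7], where they need not be polynomials. Peet and Papachristodoulou [8] bound the degree of a Lyapunov function on a bounded region where convergence is uniformly exponential. That hypothesis fails on the basin of an endemic state, whose closure contains other equilibria. In the negative direction, there are globally asymptotically stable (GAS) polynomial vector fields with no polynomial Lyapunov function, and families that require arbitrarily large degree [9,10]. These examples are not epidemic models. We are not aware of an earlier degree lower bound for SIS dynamics.

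Our upper bound builds on the quadratic function of [1]. The lower bounds adapt four existing ideas: passing to the lowest-order part of a Lyapunov function, as in [10]; multiplicity estimates along trajectories [11]; degree arguments on the Boolean cube [12]; and the monodromy argument behind the uniform position principle [13].

### Statement of Contributions

Let $k$ be the number of reservoirs. First, we prove that degree $k+2$ suffices on every digraph whose largest equilibrium is locally exponentially stable (Theorem 1). Second, we prove that this bound is attained for every $k\ge1$ (Theorem 2), and that no bound in terms of $k$ holds without the stability hypothesis (Corollary 1). Quadratic functions fail already on a five-node graph, for all rates that put its two sources above threshold (Proposition 4).

The networks in Theorem 2 contain components exactly at threshold. Our third contribution removes this feature. On an explicit digraph with self-loops, a degree linear in the number of nodes is necessary for an open set of rates (Theorem 3).

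All of these bounds concern polynomials that are valid on the whole state space. They do not restrict local or non-polynomial Lyapunov functions.

### Organization

Section 2 lists the standard tools we use, and Section 3 describes the model. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes. Three algebraic lemmas are proved in the Appendix.

## 2 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. For vectors, $x\succeq y$ and $x\gg y$ denote weak and strict inequality in every entry. The Euclidean norm is $\|\cdot\|$. The Lie derivative of $V$ along a vector field $\Phi$ is $\mathcal L_\Phi V=\nabla V^T\Phi$.

### Matrix Theory

A Metzler matrix has nonnegative off-diagonal entries. Let $\mu(X)$ be the largest real part of an eigenvalue of $X$. By the Perron–Frobenius theorem, an irreducible Metzler matrix has strictly positive left and right eigenvectors for $\mu(X)$. We regard all $1\times1$ matrices as irreducible.

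**Proposition 1** ([14]). *For a Metzler matrix $X$, each of the following is equivalent to $\mu(X)<0$:*

1. *$X\xi\ll0$ for some $\xi\gg0$;*
2. *$\nu^TX\ll0$ for some $\nu\gg0$;*
3. *$X^TR+RX$ is negative definite for some positive diagonal $R$.*

**Proposition 2** ([1, Lemma A.1]). *If $X$ is irreducible and Metzler with $\mu(X)=0$, then $X^TR+RX$ is negative semidefinite for some positive diagonal $R$.*

### Polynomials

Degree means total degree. A polynomial is *multilinear* if it has degree at most one in each variable. We use four classical facts.

**(P1)** A nonzero multilinear polynomial of degree at most $d$ in $k$ variables is nonzero at no fewer than $2^{k-d}$ points of $\{0,1\}^k$ [12].

**(P2)** (Markov's inequality [15].) On an interval of length $\ell$, a real polynomial $\varphi$ of degree at most $d$ satisfies $\max|\varphi'|\le(2d^2/\ell)\max|\varphi|$.

**(P3)** (Bézout's theorem [16].) If $Q_1,Q_2\in\mathbb C[t,s]$ are coprime, then for every $(t_0,s_0)$,
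$$\dim\mathbb C[[t-t_0,s-s_0]]/(Q_1,Q_2)\le\deg Q_1\deg Q_2 .$$

**(P4)** (Division [17].) Over a field, let $G_1,\dots,G_r$ be quadratics such that $G_l-v_l^2$ involves only $v_1,\dots,v_l$ and has degree at most one in $v_l$. These form a Gröbner basis for a graded order, with leading monomials $v_l^2$. Thus every polynomial in $v_1,\dots,v_r$ of degree at most $d$ equals $\sum_lg_lG_l$, with $\deg g_l\le d-2$, plus a multilinear remainder of degree at most $d$. The remainder depends only on the class of the polynomial modulo $(G_1,\dots,G_r)$. Its coefficients are computed by additions, subtractions and multiplications alone.

## 3 The $n$-Intertwined Markov Model

Let $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$ contain the curing rates $\delta_i>0$. Let $w_{ij}\ge0$ be the rate at which node $j$ infects node $i$, so that $W=A^TB$ in the notation of [1]. The digraph $\mathcal G$ has an edge from $j$ to $i$ when $w_{ij}>0$. With $P=\operatorname{diag}(p)$, the dynamics on the invariant cube $[0,1]^n$ are
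$$\dot p=\Phi(p):=-Dp+(I-P)Wp. \tag{1}$$
The multi-group model allows self-loops, $w_{ii}>0$, while the $n$-intertwined model has none. We allow them, and Lemma 1 below removes them from our examples.

### 3.1 Equilibrium States

For a strongly connected component (SCC) $C$, put $\mathcal R_0^C=\rho(D_C^{-1}W_{CC})$, where $\rho$ is the spectral radius. We call $C$ *subcritical*, *critical* or *supercritical* according as $\mathcal R_0^C$ is below, equal to or above $1$. The sign of $\mathcal R_0^C-1$ is that of $\mu(W_{CC}-D_C)$ [14].

**Definition 1.** A *reservoir* is a supercritical SCC that cannot be reached from any other supercritical SCC.

Let $C_1,\dots,C_k$ be the reservoirs. Let $Y$ consist of the other nodes reachable from them, and let $H$ consist of the remaining nodes. We split the state as $p=(h,q_1,\dots,q_k,y)$, with blocks indexed by $H,C_1,\dots,C_k,Y$. No edge enters $H$ from outside, every edge entering a reservoir from outside starts in $H$, and $H$ contains no supercritical SCC.

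**Proposition 3** ([5, Theorems 1–3], finite case). *System (1) has a largest equilibrium $p^\star$, which is positive exactly on the nodes outside $H$. Its basin of attraction $\mathcal B$ consists of the states $p$ for which every reservoir is reachable, possibly by an empty path, from a node with $p_i>0$.*

Since $\delta_i>0$, we have $p^\star\ll\mathbf 1$. Put $\tilde p=p-p^\star$ and $\Lambda=-D+(I-P^\star)W$. Then $\Lambda$ is Metzler, $\Lambda p^\star=0$, and, as in [1],
$$\Phi(p)=\Lambda\tilde p-\operatorname{diag}(Wp)\,\tilde p. \tag{2}$$

We call $p^\star$ *locally exponentially stable* if the Jacobian $J=\Lambda-\operatorname{diag}(Wp^\star)$ is Hurwitz. For an SCC $C$ outside $H$ we have $J_{CC}p_C^\star\ll0$, so $J_{CC}$ is Hurwitz. For $C\subseteq H$ we have $J_{CC}=W_{CC}-D_C$. Hence $p^\star$ is locally exponentially stable if and only if $H$ contains no critical SCC. In particular, this holds whenever $p^\star\gg0$.

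### 3.2 Polynomial Lyapunov Functions

**Definition 2.** A *Lyapunov polynomial* is a real polynomial $V$ such that $V(p^\star)=0$, $V>0$ on $[0,1]^n\setminus\{p^\star\}$, and $\mathcal L_\Phi V\le0$ on $[0,1]^n$. It is *strict* if also $\mathcal L_\Phi V<0$ on $\mathcal B\setminus\{p^\star\}$.

Because $\mathcal B$ is dense in the cube, requiring $\mathcal L_\Phi V\le0$ only on $\mathcal B$ gives the same notion. Our upper bound produces strict functions, and our lower bounds do not assume strictness. We repeatedly use the observation that
$$V(p)\ge V(e)\quad\text{whenever the trajectory from }p\text{ converges to }e. \tag{3}$$

The *double* of a network has two copies $v,v'$ of each node, both with the original curing rate. An edge $u\to v$ with $u\ne v$ becomes the edges $u\to v$ and $u'\to v'$. A self-loop at $v$ becomes the edges $v\to v'$ and $v'\to v$. All infection rates are retained.

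**Lemma 1.** *Suppose that $\mathcal G$ is weakly connected, has a self-loop, and has only single-node SCCs. Its double is weakly connected and has no self-loops. It has the same number of reservoirs, the same set of values $\mathcal R_0^C$, and largest equilibrium $(p^\star,p^\star)$. If the double has a Lyapunov polynomial of degree at most $d$, so does $\mathcal G$.*

*Proof.* A node with a self-loop becomes a two-node SCC with the same reproduction number, and this SCC joins the two copies. Reachability between such SCCs is unchanged. Every other node becomes two SCCs with reproduction number zero.

The diagonal $\{(p,p)\}$ is invariant and carries the dynamics (1). The equilibrium $(p^\star,p^\star)$ is positive on all reservoirs, so it is the largest one by Proposition 3. Restricting a Lyapunov polynomial to the diagonal proves the last claim. ∎

## 4 An Upper Bound over Arbitrary Digraphs

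The quadratic function of a reservoir hardly decreases when the reservoir is nearly healthy. It therefore cannot offset the errors that this reservoir causes downstream. We resolve this by multiplying the downstream term by a factor that vanishes whenever some reservoir is healthy.

**Theorem 1.** *Suppose that $p^\star$ is locally exponentially stable. There are a vector $\nu\gg0$ and positive diagonal matrices $R_1,\dots,R_k,R_Y$ such that*
$$V(p)=\nu^Th+\sum_{i=1}^k\tilde q_i^TR_i\tilde q_i+\Big(\prod_{i=1}^k\mathbf 1^Tq_i\Big)\,\tilde y^TR_Y\tilde y \tag{4}$$
*is a strict Lyapunov polynomial, where terms with empty blocks are omitted. Its degree is at most $k+2$.*

*Proof.* All estimates are on the cube. The letters $\gamma$ and $K$ denote positive constants that depend only on the network and may change from line to line. Put $\ell_i=\mathbf 1^Tq_i$, $\pi=\prod_i\ell_i$ and $\tilde q=(\tilde q_1,\dots,\tilde q_k)$.

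*(i) The nodes in $H$.* We have $\dot h\preceq(W_{HH}-D_H)h$, and this matrix is Hurwitz. Proposition 1 gives $\nu\gg0$ with
$$\mathcal L_\Phi(\nu^Th)\le-\gamma\|h\|. \tag{5}$$

*(ii) The reservoirs.* Let $W_i$ and $\Lambda_i$ be the diagonal blocks of $W$ and $\Lambda$ for $C_i$. Since $\Lambda_iq_i^\star=0$ and $q_i^\star\gg0$, we have $\mu(\Lambda_i)=0$. Choose $R_i$ by Proposition 2 and put $V_i=\tilde q_i^TR_i\tilde q_i$. By (2),
$$\mathcal L_\Phi V_i\le-2g_i(q_i)+K\|h\|,\qquad g_i(q_i):=\sum_{j\in C_i}(R_i)_{jj}\,\tilde q_{i,j}^{\,2}\,(W_iq_i)_j .$$

We claim that $g_i\ge\gamma\ell_i\|\tilde q_i\|^2$. The matrix $W_i$ has no zero row or column. Near $q_i^\star$ the claim holds because every $(W_iq_i)_j$ is bounded away from zero. Near $0$ it holds because every $\tilde q_{i,j}^{\,2}$ is bounded away from zero and $\mathbf 1^TW_iq_i\ge\gamma\ell_i$.

At every point other than $0$ and $q_i^\star$ we have $g_i>0$. This is clear if $q_i\gg0$. Otherwise, strong connectivity gives a node $j$ with $q_{i,j}=0$ and $(W_iq_i)_j>0$. The claim now follows by compactness, and so
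$$\mathcal L_\Phi V_i\le-\gamma\ell_i\|\tilde q_i\|^2+K\|h\|. \tag{6}$$

The vector field of the isolated reservoir is Lipschitz and vanishes at the distinct points $0$ and $q_i^\star$. Hence $|\mathcal L_\Phi\ell_i|\le K(\ell_i\|\tilde q_i\|+\|h\|)$, which gives
$$|\mathcal L_\Phi\pi|\le K(\pi\|\tilde q\|+\|h\|). \tag{7}$$

*(iii) The nodes in $Y$.* Every SCC $C\subseteq Y$ receives an edge from an outside node at which $p^\star$ is positive. Thus $\Lambda_{CC}p_C^\star$ is nonpositive and nonzero. Multiplying by a positive left Perron vector shows that $\mu(\Lambda_{CC})<0$. The block triangular matrix $\Lambda_{YY}$ is therefore Hurwitz.

Choose $R_Y$ by Proposition 1 and put $V_Y=\tilde y^TR_Y\tilde y$. By (2),
$$\mathcal L_\Phi V_Y\le-\gamma\|\tilde y\|^2+K\|\tilde y\|(\|\tilde q\|+\|h\|).$$
Using (7), the bounds $V_Y\le K\|\tilde y\|$ and $\pi\le K\ell_i$, and Young's inequality, we obtain
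$$\begin{aligned}\mathcal L_\Phi(\pi V_Y)&\le\pi\big(-\gamma\|\tilde y\|^2+K\|\tilde y\|\|\tilde q\|\big)+K\|h\|\\&\le-\gamma\pi\|\tilde y\|^2+K\sum_i\ell_i\|\tilde q_i\|^2+K\|h\|.\end{aligned} \tag{8}$$

Now multiply $R_1,\dots,R_k$ by a large constant, and then multiply $\nu$ by a sufficiently large constant. Adding (5), (6) and (8) gives
$$\mathcal L_\Phi V\le-\gamma\Big(\|h\|+\sum_i\ell_i\|\tilde q_i\|^2+\pi\|\tilde y\|^2\Big).$$
Suppose that the right side vanishes at $p\in\mathcal B$. Then $h=0$, so every $\ell_i$ is positive by Proposition 3, and hence $p=p^\star$. Finally, all terms of (4) are nonnegative. If $V(p)=0$, then $h=0$ and $q=q^\star$, so $\pi>0$ and $y=y^\star$. ∎

**Remark 1.** For a supercritical strongly connected network, $H$ and $Y$ are empty and (4) is the function of [1].

## 5 Lower Bounds over Weakly Connected Digraphs

The lower bounds come from equilibria at which some reservoirs are healthy. These equilibria are unstable, but by (3) each of them constrains every Lyapunov polynomial.

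### 5.1 Failure of Quadratic Functions

**Proposition 4.** *Let $\mathcal G$ consist of two supercritical SCCs with no edge between them, and one further node $z$. Suppose that $z$ receives an edge from each of the two SCCs and has no outgoing edge. Then there is no Lyapunov polynomial of degree at most two.*

*Proof.* For $S\subseteq\{1,2\}$, let $q^S$ be the state in which the SCCs in $S$ are at their endemic states and the others are healthy. The segment $\{q=q^S\}$ is invariant. On it, $z$ converges to $z_S=c_S/(\delta_z+c_S)$, where $c_S=\sum_{i\in S}c_i$ and $c_1,c_2>0$ are the inputs from the two SCCs. Note that $z_{\{1\}}+z_{\{2\}}>z_{\{1,2\}}$.

If $\deg V\le2$, then $\partial_zV=\gamma z+\psi(q)$ with $\psi$ affine. Here $\gamma>0$, since $V(q^\star,\cdot)$ has a strict interior minimum. By (3), $\psi(q^S)=-\gamma z_S$ for $S\ne\emptyset$, and $\psi(0)\ge0$. However, $\psi$ is affine, so
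$$\psi(0)=-\gamma\big(z_{\{1\}}+z_{\{2\}}-z_{\{1,2\}}\big)<0,$$
which is a contradiction. ∎

Taking both SCCs to be 2-cycles gives a five-node example without self-loops.

### 5.2 Optimality of the Degree $k+2$

Consider a directed path of $L$ critical nodes, with curing rates $2$, self-loops of rate $2$ and edges of rate $1$. With $u_0=0$, its dynamics are
$$\dot u_j=\Psi_j(u):=(1-u_j)u_{j-1}-2u_j^2,\qquad j\in[L]. \tag{9}$$
Every trajectory converges to $0$. Give $u_j$ the *weight* $L+1-j$, and let the weight of a monomial be the sum of the weights of its factors. For $u\gg0$, write
$$u^\varepsilon=(\varepsilon^Lu_1,\varepsilon^{L-1}u_2,\dots,\varepsilon u_L).$$

**Lemma 2.** *Let $f$ be a polynomial with $f(0)=0$. Suppose that for each $u\gg0$ there is a constant $K$ such that, for all small $\varepsilon>0$,*
$$f(u^\varepsilon)\ge0,\qquad\mathcal L_\Psi f(u^\varepsilon)\le K\varepsilon^{L+1}.$$
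*Then every monomial of $f$ has weight at least $L$.*

*Proof.* Suppose that the part $f_0$ of lowest weight has weight $\omega$, with $1\le\omega<L$. The operator $\mathcal L_\Psi$ is the sum of
$$\mathcal L_0=\sum_{j=2}^Lu_{j-1}\partial_j-2u_L^2\partial_L,$$
which raises weights by one, and terms that raise weights by at least two. Divide the two hypotheses by $\varepsilon^\omega$ and $\varepsilon^{\omega+1}$, respectively, and let $\varepsilon\to0$. This gives $f_0\ge0$ and $\mathcal L_0f_0\le0$ on the whole open positive orthant.

Let $j$ be the least index of a variable that occurs in $f_0$. Since $\omega<L$, we have $j\ge2$. The only part of $\mathcal L_0f_0$ that contains $u_{j-1}$ is $u_{j-1}\partial_jf_0$. Letting $u_{j-1}\to\infty$ shows that $\partial_jf_0\le0$ on the orthant. A polynomial that is nonnegative and nonincreasing on $(0,\infty)$ is constant. Hence $f_0$ does not depend on $u_j$, a contradiction. ∎

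**Corollary 1.** *The path (9) has no reservoir and its disease-free state is GAS, but every Lyapunov polynomial has degree at least $L$. The same holds for its double.*

*Proof.* By Lemma 2, the nonzero polynomial $V(0,\dots,0,t)$ is divisible by $t^L$. For the double, apply Lemma 1. ∎

Thus the stability hypothesis in Theorem 1 cannot be dropped. We next place such a path below each of $k$ reservoirs. The paths are then infected at $p^\star$, and their slow dynamics appear only on the boundary of the cube.

**Theorem 2.** *For every $k\ge1$ there is a weakly connected network with $k$ reservoirs, $O(k^3)$ nodes, no self-loops and all rates in $\{1,2,3\}$, such that $p^\star\gg0$ is locally exponentially stable and the least degree of a Lyapunov polynomial is exactly $k+2$.*

*Proof.* By Lemma 1 and Theorem 1, it suffices to prove the lower bound for the following network with self-loops. Let $L=(k+1)(k+2)+1$, and give every node curing rate $2$. There are $k$ branches
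$$x_i\to u_{i,1}\to\dots\to u_{i,L},\qquad i\in[k],$$
and every $u_{i,L}$ has an edge to a common node $z$. All these edges have rate $1$. Each $x_i$ has a self-loop of rate $3$, and each $u_{i,j}$ has one of rate $2$. With $u_{i,0}=x_i$,
$$\dot x_i=x_i-3x_i^2,\qquad\dot u_{i,j}=(1-u_{i,j})u_{i,j-1}-2u_{i,j}^2,\qquad\dot z=-2z+(1-z)\sum_iu_{i,L}.$$
The reservoirs are the nodes $x_i$. At $p^\star$, all branch coordinates equal $1/3$ and $z=k/(k+6)$.

Suppose that $V$ is a Lyapunov polynomial of degree at most $k+1$. Let $\bar V(X,z)$ be the polynomial obtained by setting every coordinate of branch $i$ equal to $X_i/3$. We claim that
$$\bar V(\mathbf 1_S,z)\text{ does not depend on }z\text{ if }S\subsetneq[k]. \tag{10}$$

*(i) Restriction to an invariant set.* Choose $i\notin S$. Fix the branches in $S$ at $1/3$, fix $x_i=0$, and fix the branches outside $S\cup\{i\}$ at $0$. The resulting set is invariant. Its free coordinates are $u=(u_{i,j})_{j\in[L]}$, which obeys (9), and $s=1-z$, which obeys
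$$\dot s=2-(\kappa+u_L)s,\qquad\kappa=2+|S|/3 .$$
All trajectories in this set converge to $(u,s)=(0,2/\kappa)$. Let $Q(u,s)$ be the restriction of $V$ minus its value at that point. By (3), $Q\ge0$ on $[0,1]^{L+1}$, and $Q$ is nonincreasing along trajectories.

*(ii) An approximate center manifold.* The operator $Tg=u_Lg+\mathcal L_\Psi g$ raises weights by at least one. Define the polynomial
$$\sigma=\frac2\kappa\sum_{j=0}^L(-T/\kappa)^j\,1 .$$
Applying $\kappa+T$ makes the sum telescope, and gives
$$E:=\mathcal L_\Psi\sigma-\big(2-(\kappa+u_L)\sigma\big)=-2(-T/\kappa)^{L+1}1 .$$
All monomials of $E$ therefore have weight at least $L+1$. Moreover, $\sigma=2/\kappa-2u_L/\kappa^2$ plus terms of weight at least two. Since $\kappa\ge2$, we have $0<\sigma(u^\varepsilon)<1$ for $u\gg0$ and small $\varepsilon>0$.

Put $f(u)=Q(u,\sigma(u))$. Then $\mathcal L_\Psi f$ equals the derivative of $Q$ along the flow plus $E\,\partial_sQ$, both evaluated at $(u,\sigma(u))$. Hence $f$ satisfies the hypotheses of Lemma 2, and
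$$f(0,\dots,0,t)\equiv0\pmod{t^L}. \tag{11}$$

*(iii) Divergence.* The axis $u=(0,\dots,0,t)$ is invariant under (9), and on it $Tt^j=(1-2j)t^{j+1}$. So $\sigma(0,\dots,0,t)$ agrees modulo $t^{L+1}$ with the formal series
$$\eta(t)=\sum_{j\ge0}\eta_jt^j,\qquad\eta_0=\frac2\kappa,\qquad\eta_{j+1}=\frac{2j-1}{\kappa}\,\eta_j. \tag{12}$$
This is a divergent series of Euler's type. Put $Q_0(t,s)=Q(0,\dots,0,t,s)$. By (11), $Q_0(t,\eta(t))$ is divisible by $t^L$. Since $\deg Q_0\le k+1$ and $L>(k+1)(k+2)$, Lemma A.1 forces $Q_0=0$. Setting $t=0$ proves (10).

*(iv) Counting degrees.* The polynomial $\bar V(\mathbf 1,\cdot)$ has a strict interior minimum, so it is not affine. Hence, for some $j\ge2$, the coefficient $v_j(X)$ of $z^j$ in $\bar V$ satisfies $v_j(\mathbf 1)\ne0$. By (10), $v_j$ vanishes at all other points of $\{0,1\}^k$, and therefore
$$\sum_{S\subseteq[k]}(-1)^{|S|}v_j(\mathbf 1_S)\ne0 .$$
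But $\deg v_j\le k-1$. Each monomial of $v_j$ thus omits a variable and contributes zero to this sum, a contradiction. ∎

### 5.3 A Linear Lower Bound for an Open Set of Rates

The preceding proof relies on critical SCCs, which an arbitrarily small change of the rates can remove. We now give an obstruction that survives such changes.

Fix integers $d\ge3$ and $k\ge6d$, and put $m=2d$. The *broom* has nodes $x_1,\dots,x_k$, each with an edge to $y_1$, and a path $y_1\to\dots\to y_m$. Every node has a self-loop. Denote the self-loop rate of $y_l$ by $\alpha_l$ and its curing rate by $\delta_l$. For $l\ge2$, denote the rate of the edge $y_{l-1}\to y_l$ by $b_l$.

Let $\Theta$ be the set of all choices of positive rates for which every $x_i$ is supercritical and
$$\alpha_m>2\delta_m,\qquad\alpha_m>8d^2b_m. \tag{13}$$
In words, the last node can sustain the infection alone and is weakly driven by its predecessor. The set $\Theta$ is nonempty, open and convex. On it, the reservoirs are the nodes $x_i$, and $p^\star\gg0$ is locally exponentially stable.

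We say that a property holds for *generic* rates if it holds outside the zero set of a real analytic function on $\Theta$ that is not identically zero. It then holds on an open dense subset of $\Theta$ of full measure.

**Theorem 3.** *For generic rates in $\Theta$, every Lyapunov polynomial of the broom has degree greater than $d$.*

*Proof.* Use the coordinates $X_i=x_i/x_i^\star$. The input to $y_1$ is then $c=\sum_iw_iX_i$, where $w_i>0$ is $x_i^\star$ times the rate of the edge $x_i\to y_1$. We have $\dot y_l=F_l$, with
$$\begin{aligned}F_1&=(1-y_1)(\alpha_1y_1+c)-\delta_1y_1,\\F_l&=(1-y_l)(\alpha_ly_l+b_ly_{l-1})-\delta_ly_l,\qquad l\ge2.\end{aligned} \tag{14}$$

When its input is positive, $F_l$ is a concave quadratic in $y_l$ with one root in $(0,1)$ and one negative root. So for each $c>0$, the equations $F_1=\dots=F_m=0$ have a unique solution $y(c)\in(0,1)^m$. It depends analytically on $c$ and the rates. It is asymptotically stable for fixed $c$, because the Jacobian is triangular with negative diagonal.

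For $S\subseteq[k]$, put $c_S=\sum_{i\in S}w_i$, so that $y^\star=y(c_{[k]})$. Let $\hat y$ be obtained from $y^\star$ by replacing its last coordinate with the negative root $\hat y_m$ of $F_m$. Let $\mathcal I\subset\mathbb R[y]$ be the ideal generated by $F_1,\dots,F_m$ at $c=c_{[k]}$.

Choose rates for which Lemmas A.2 and A.3 both hold. Suppose that $V(X,y)$ is a Lyapunov polynomial of degree at most $d$. For nonempty $S$ the set $\{X=\mathbf 1_S\}$ is invariant, and by (3) the function $V(\mathbf 1_S,\cdot)$ has a local minimum at the interior point $y(c_S)$. Hence every $\partial V/\partial y_l$ vanishes at all the points $(\mathbf 1_S,y(c_S))$.

By Lemma A.2, all partial derivatives of $U=V(\mathbf 1,\cdot)$ lie in $\mathcal I$. Lemma A.3 then gives
$$U(\hat y)=U(y^\star)=0 .$$

Consider $\varphi(s)=U(y_1^\star,\dots,y_{m-1}^\star,s)$. On the corresponding segment only the last coordinate moves, and it increases when $0\le s<y_m^\star$. Thus $\varphi$ is nonnegative and nonincreasing on $[0,y_m^\star]$, with $\varphi(0)>0$. The maximum $M>0$ of $|\varphi|$ on $[\hat y_m,y_m^\star]$ is therefore attained in $[\hat y_m,0]$. Since $\varphi(\hat y_m)=0$, (P2) gives
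$$M\le|\hat y_m|\,\frac{2d^2M}{y_m^\star-\hat y_m}\le2d^2M\,\frac{|\hat y_m|}{y_m^\star}. \tag{15}$$

By (13), $F_m>0$ at $y_m=1/2$, so $y_m^\star>1/2$. The product of the two roots of $F_m$ is $-b_my_{m-1}^\star/\alpha_m$. Consequently,
$$\frac{|\hat y_m|}{y_m^\star}=\frac{b_my_{m-1}^\star}{\alpha_m(y_m^\star)^2}<\frac{4b_m}{\alpha_m}<\frac1{2d^2},$$
which contradicts (15). ∎

**Corollary 2.** *Among $n$-node networks, with self-loops allowed and $p^\star$ locally exponentially stable, the worst-case least degree of a Lyapunov polynomial grows linearly in $n$. More precisely:*

1. *Degree $n+2$ always suffices.*
2. *For every $n\ge24$, there is a weakly connected digraph that requires degree greater than $n/8$ for a nonempty open set of rates.*
3. *For every even $n\ge48$, there is a weakly connected network with no self-loops and no critical SCC that requires degree greater than $n/16$.*

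*Proof.* The first claim follows from Theorem 1. For the second, take $d=\lfloor n/8\rfloor$ and $k=n-2d$ in Theorem 3. For the third, take such a broom on $n/2$ nodes, impose the further generic condition $\alpha_l\ne\delta_l$ for all $l$, and apply Lemma 1. ∎

**Remark 2.** In the third claim, the lower bound persists under small perturbations that treat the two copies of the broom alike. We do not prove that it persists when the copies are perturbed independently.

## 6 Conclusion

We have shown that the quadratic Lyapunov function of [1] has no counterpart of bounded degree over weakly connected digraphs. When the largest equilibrium is locally exponentially stable, the worst-case degree for $k\ge1$ reservoirs is exactly $k+2$. In the multi-group model, a degree linear in $n$ is necessary on an open set of rates. A search over all polynomials of that degree involves exponentially many coefficients, whereas the structured function (4) has only $n$ free parameters once $p^\star$ is known.

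Two questions remain open: the exact worst-case degree for networks without critical SCCs, and the growth of the degree in $n$ when $p^\star$ is not exponentially stable.

## References

[1] A. Khanafer, T. Başar, and B. Gharesifard. Stability of epidemic models over directed graphs: A positive systems approach. *Automatica*, 74, 2016. arXiv:1407.6076.

[2] A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28, 1976.

[3] P. Van Mieghem, J. Omic, and R. Kooij. Virus spread in networks. *IEEE/ACM Transactions on Networking*, 17, 2009.

[4] Z. Shuai and P. van den Driessche. Global stability of infectious disease models using Lyapunov functions. *SIAM Journal on Applied Mathematics*, 73, 2013.

[5] J.-F. Delmas, K. Lefki, and P.-A. Zitt. Infinite dimensional metapopulation SIS model with generalized incidence rate. arXiv:2408.00034, 2024.

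[6] G. Dirr, H. Ito, A. Rantzer, and B. S. Rüffer. Separable Lyapunov functions for monotone systems: Constructions and limitations. *Discrete and Continuous Dynamical Systems B*, 20, 2015.

[7] S. Coogan. A contractive approach to separable Lyapunov functions for monotone systems. arXiv:1704.04218, 2017.

[8] M. M. Peet and A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. *IEEE Transactions on Automatic Control*, 57, 2012.

[9] A. A. Ahmadi and P. A. Parrilo. Stability of polynomial differential equations: Complexity and converse Lyapunov questions. arXiv:1308.6833, 2013.

[10] A. A. Ahmadi and B. El Khadir. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. *Systems & Control Letters*, 121, 2018.

[11] A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Institute Communications 24, 1999.

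[12] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[13] J. Harris. The genus of space curves. *Mathematische Annalen*, 249, 1980.

[14] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. Academic Press, 1979.

[15] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[16] W. Fulton. *Algebraic Curves*. Benjamin, 1969.

[17] D. Cox, J. Little, and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, fourth edition, 2015.

## A Appendix

We first bound the order to which an algebraic curve can follow the series (12).

**Lemma A.1.** *Let $\kappa>0$ and let $\eta$ be given by (12). If $Q\in\mathbb C[t,s]$ is nonzero, has degree at most $d$, and $t^N$ divides $Q(t,\eta(t))$, then $N\le d(d+1)$.*

*Proof.* Comparing coefficients shows that $\eta$ is the only formal power series solution of
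$$-2t^2s'(t)=2-(\kappa+t)s(t). \tag{16}$$
It diverges, because all $\eta_j$ are nonzero and $|\eta_{j+1}/\eta_j|\to\infty$. A rational solution of (16) cannot have a pole at $0$, since the most singular term of $\kappa s$ could not cancel. Its Taylor series would therefore be $\eta$. So (16) has no rational solution.

Orders of vanishing add under products, and $d\mapsto d(d+1)$ is superadditive. We may thus assume that $Q$ is irreducible. The claim is immediate if $Q$ does not involve $s$, so assume that it does. Put
$$Q_1=-2t^2\partial_tQ+\big(2-(\kappa+t)s\big)\partial_sQ,$$
which has degree at most $d+1$.

Suppose that $Q$ divides $Q_1$. On a suitable disc in the $t$-plane, all roots of $Q(t,\cdot)$ are simple and holomorphic in $t$. Implicit differentiation shows that each of them solves (16). This equation is affine in $s$, so the average of the roots solves it too. But the average is a rational function of $t$, which is impossible. Hence $Q$ and $Q_1$ are coprime.

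Since $Q_1(t,\eta(t))=-2t^2\frac{d}{dt}Q(t,\eta(t))$, this series is also divisible by $t^N$. The substitution $s=\eta(t)$ therefore maps $\mathbb C[[t,s-\eta_0]]/(Q,Q_1)$ onto $\mathbb C[[t]]/(t^N)$. Now (P3) gives $N\le d(d+1)$. ∎

The remaining lemmas use the notation of Theorem 3 and its proof. The first passes from the equilibria inside the cube to all solutions of the equilibrium equations at $X=\mathbf 1$.

**Lemma A.2.** *The following holds for generic rates. If a real polynomial $Q(X,y)$ of degree at most $d$ vanishes at $(\mathbf 1_S,y(c_S))$ for every nonempty $S\subseteq[k]$, then $Q(\mathbf 1,\cdot)\in\mathcal I$.*

*Proof.* Apply (P4) to the polynomials $X_i^2-X_i$ and $-F_l/\alpha_l$, with $c=\sum_iw_iX_i$. The multilinear remainder of $Q$ vanishes at the same points, and it suffices to show that this remainder is zero.

Write $k=6d+j$ with $j\ge0$. The number $N$ of multilinear monomials in $(X,y)$ of degree at most $d$ satisfies
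$$N\le\Big(\frac{e(k+m)}d\Big)^d\le(8e)^de^{j/8}<2^{5d+j}=2^{k-d}. \tag{17}$$
We must show that the matrix of values of these monomials at the points $(\mathbf 1_S,y(c_S))$ generically has rank $N$. Its minors are real analytic on $\Theta$, so one choice of rates with this property suffices. Fix all rates except those of the edges $x_i\to y_1$. Then $w$ ranges over the positive orthant. We temporarily allow $w\in\mathbb C^k$.

*(i) The complex solutions.* For $c\in\mathbb C$, let $Z(c)\subset\mathbb C^m$ be the solution set of $F_1=\dots=F_m=0$. The equation $F_l=0$ says that $y_l\ne1$ and that the input to node $l$ equals
$$\frac{\delta_ly_l}{1-y_l}-\alpha_ly_l .$$
This is a rational function of degree two that fixes $\infty$. By composition, the coordinate $y_m$ identifies $Z(c)$ with the fiber over $c$ of a rational map of degree $2^m$.

Let $\Gamma$ be the finite set of critical values of this map in $\mathbb C$. Over $\mathbb C\setminus\Gamma$, the sets $Z(c)$ form a covering with $2^m$ sheets. The covering is connected, since its total space is a sphere with finitely many points removed.

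For $c\notin\Gamma$, every solution of the first $l-1$ equations extends to the $l$-th in exactly two ways. It follows that no nonzero multilinear polynomial in $y$ vanishes on $Z(c)$. Indeed, if $Q'+y_mQ''$ vanishes there, with $Q',Q''$ free of $y_m$, then both $Q'$ and $Q''$ vanish at all solutions of the first $m-1$ equations, and we use induction.

*(ii) The branches can be changed independently.* The set
$$\Omega=\{w\in\mathbb C^k:c_S(w)\notin\Gamma\text{ for all }S\ne\emptyset\}$$
is the complement of finitely many complex hyperplanes, so it is connected. Consider its finite covering
$$\mathcal Z=\big\{(w,(\zeta_S)_{S\ne\emptyset}):w\in\Omega,\ \zeta_S\in Z(c_S(w))\big\}.$$
We claim that the complex manifold $\mathcal Z$ is connected.

Fix a nonempty $S_0$ and $i\in S_0$. The linear forms $c_S$, $S\neq\emptyset$, are pairwise non-proportional. So there is $v\in\mathbb C^k$ with $c_{S_0}(v)=0$ and $c_S(v)\ne0$ for all other nonempty $S$. Let $\mathbb D$ be an open disc centered at $0$ that contains $\Gamma$. Scale $v$ so that all the discs $c_S(v)+\mathbb D$, $S\ne S_0$, are disjoint from $\Gamma$.

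For $w=v+c\,\mathbf 1_{\{i\}}$ with $c\in\mathbb D\setminus\Gamma$, we have $c_{S_0}(w)=c$, while every other $c_S(w)$ stays in its disc. Loops in $\mathbb D\setminus\Gamma$ generate the fundamental group of $\mathbb C\setminus\Gamma$. Continuation along them therefore acts transitively on the choices of $\zeta_{S_0}$ and fixes every other $\zeta_S$.

Continuation along any path in $\Omega$ acts on each factor separately, so loops with this effect exist at every base point. We can thus change the $\zeta_S$ arbitrarily, one at a time. This proves the claim.

*(iii) Some choice of branches has full rank.* Fix $w\in\Omega$. Let $Q$ be a nonzero complex multilinear polynomial of degree at most $d$. Apply (P1) to a nonzero coefficient of $Q$, viewed as a polynomial in $y$. By (17), there are at least $2^{k-d}-1\ge N$ nonempty sets $S$ for which $Q(\mathbf 1_S,\cdot)$ is not the zero polynomial. For each of them, (i) gives a point of $Z(c_S)$ at which this polynomial is nonzero.

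We now choose points successively. Suppose that $\zeta_S$ has been chosen for fewer than $N$ sets $S$, and let $Q\ne0$ be multilinear of degree at most $d$ and vanish at the corresponding points $(\mathbf 1_S,\zeta_S)$. There are an unused set $S$ and a point $\zeta_S\in Z(c_S)$ with $Q(\mathbf 1_S,\zeta_S)\ne0$. Adding this point increases the rank of the evaluation matrix. After $N$ steps we obtain a nonzero $N\times N$ minor.

*(iv) Return to the cube.* This minor is a holomorphic function on the connected manifold $\mathcal Z$, so it does not vanish identically on any nonempty open subset. Take a real $w\gg0$ in $\Omega$. Near it, the map $w\mapsto(y(c_S(w)))_S$ extends to a local holomorphic section of $\mathcal Z$. If the minor vanished on this section for all nearby real $w$, it would vanish for all nearby complex $w$, which is impossible. Hence it is nonzero for some rates in $\Theta$. ∎

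The last lemma shows that a polynomial of small degree whose gradient lies in $\mathcal I$ cannot separate $y^\star$ from $\hat y$.

**Lemma A.3.** *The following holds for generic rates. If $U\in\mathbb R[y]$ has degree at most $d$ and all its partial derivatives lie in $\mathcal I$, then $U(y^\star)=U(\hat y)$.*

*Proof.* Put $r=m-1$, $y_0=1$ and $b_1=c_{[k]}$. The ideal $\mathcal I$ is generated by
$$G_l=y_l^2+\theta_ly_l-\tau_l(1-y_l)y_{l-1},\qquad\theta_l=\frac{\delta_l}{\alpha_l}-1,\quad\tau_l=\frac{b_l}{\alpha_l},\quad l\in[m].$$
Replace $y_m$ by the affine coordinate $\zeta=(2y_m+\theta_m+\tau_my_r)/\tau_m$. Then $4G_m/\tau_m^2=\zeta^2-\Delta$, where
$$\Delta=y_r^2+\lambda_1y_r+\lambda_0,\qquad\lambda_1=\frac{2\theta_m+4}{\tau_m},\quad\lambda_0=\frac{\theta_m^2}{\tau_m^2}.$$
The reflection $\zeta\mapsto-\zeta$ preserves $\mathcal I$ and exchanges $y^\star$ and $\hat y$. We may therefore replace $U$ by its odd part in $\zeta$, and must then show that $U(y^\star)=0$.

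*(i) Reduction to a linear system.* Expand
$$U=\zeta\big(f+g\,(\zeta^2-\Delta)\big)+\text{a multiple of }(\zeta^2-\Delta)^2,$$
where $f,g\in\mathbb R[y_1,\dots,y_r]$, $\deg f\le d-1$ and $\deg g\le d-3$. Let
$$\mathcal A=\mathbb R[y_1,\dots,y_r]/(G_1,\dots,G_r).$$
The quotient of the full polynomial ring by $\mathcal I$ is $\mathcal A\oplus\zeta\mathcal A$. The hypothesis on the derivatives of $U$ thus reads
$$f+2\Delta g=0,\qquad\partial_jf=g\,\partial_j\Delta\quad(j\in[r])\qquad\text{in }\mathcal A. \tag{18}$$

These equations involve only the class of $g$, so we replace $g$ by its multilinear remainder. By (P4), there is a polynomial identity $f+2\Delta g=\sum_{l=1}^rg_lG_l$ with $\deg g_l\le d-3$. Differentiating it and using (18) gives
$$2\Delta\,\partial_jg+3g\,\partial_j\Delta=\sum_{l=1}^rg_l\,\partial_jG_l\quad(j\in[r])\qquad\text{in }\mathcal A. \tag{19}$$
Here we may also replace each $g_l$ by its multilinear remainder.

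Regard (19) as a homogeneous linear system for multilinear polynomials $g,g_1,\dots,g_r$ of degree at most $d-3$. If its only solution is zero, then (18) gives $f=g=0$ in $\mathcal A$, and hence $U(y^\star)=0$.

By (P4), the entries of the matrix of this system are integer polynomials in the parameters
$$(\theta_1,\dots,\theta_r,\tau_1,\dots,\tau_r,\lambda_1,\lambda_0).$$
These parameters are analytic functions on $\Theta$. Their range has nonempty interior, because $(\theta_m,\tau_m)\mapsto(\lambda_1,\lambda_0)$ is locally invertible when $\theta_m\ne0$, as (13) ensures. So it suffices to show that some minor of full column size is a nonzero integer polynomial. For this, it is enough to find one specialization of the parameters, in any field, at which (19) has only the zero solution.

*(ii) A specialization in characteristic two.* Work over $\mathbb F_4(t)$ and fix $\theta\in\mathbb F_4\setminus\{0,1\}$. Set $\theta_l=\theta$ and $\tau_l=t$ for $l\in[r]$, and set $\lambda_1=1$, $\lambda_0=0$. With $g_j=t^{r-j}f_j$, system (19) becomes
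$$(\theta+ty_{j-1})f_j=(1+y_{j+1})f_{j+1}\quad(j<r),\qquad(\theta+ty_{r-1})f_r=g .$$
Suppose that there is a nonzero solution. Scale it so that the coefficients of $g,f_1,\dots,f_r$ lie in $\mathbb F_4[t]$ and are not all divisible by $t$. Setting $t=0$ gives a nonzero solution in
$$\mathcal A_0=\mathbb F_4[y_1,\dots,y_r]/(y_l^2+\theta y_l:l\in[r]).$$
In this solution every $f_j$ is a multiple of $g$, so $g\ne0$. Moreover,
$$\theta^rf_1=g\prod_{l=2}^r(1+y_l). \tag{20}$$

*(iii) A degree inequality.* The degree of an element of $\mathcal A_0$ means that of its multilinear representative. For $S\subseteq[r]$, put $\Pi_S=\prod_{l\in S}(1+y_l)$, which is a unit because $\theta\ne1$. We claim that every nonzero $g\in\mathcal A_0$ satisfies
$$\deg g+\deg(g\Pi_S)\ge|S|. \tag{21}$$

We use induction on $|S|$, the case $S=\emptyset$ being trivial. Choose $l\in S$, put $S'=S\setminus\{l\}$, and write $g=g'+y_lg''$ with $g',g''$ free of $y_l$. Then
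$$g\Pi_S=g'\Pi_{S'}+y_l\,g^\sharp\Pi_{S'},\qquad g^\sharp=g'+(1+\theta)g'' .$$
If $g^\sharp\ne0$, then $\deg g\ge\deg g^\sharp$ and $\deg(g\Pi_S)\ge1+\deg(g^\sharp\Pi_{S'})$. If $g^\sharp=0$, then $g'=(1+\theta)g''\ne0$, so $\deg g=1+\deg g'$ and $g\Pi_S=g'\Pi_{S'}$. In both cases the induction hypothesis gives (21).

Applying (21) to (20) yields
$$2(d-3)\ge\deg g+\deg f_1\ge r-1=2d-2,$$
which is false. The specialized system therefore has only the zero solution, and the lemma follows. ∎
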